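# Two-Step Variable Selection for Every Design at Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-step selection procedure needs a good initial estimator, and the usual initial estimators need conditions on the design. We construct one that needs none. Suppose that the $s$ relevant variables are randomly located and that their coefficients have a known law, which may be discrete or even a point mass. For every design matrix, every fixed $\varepsilon>0$ and any polynomially bounded signal-to-noise ratio, we give a polynomial-time procedure with mean squared prediction error $\sigma^2s^{1+\varepsilon}\,\mathrm{polylog}(np)/n$. It selects the true model whenever each relevant term $\beta_j^*X_j$ is at distance at least a constant times $\sigma\sqrt{\log (np)}$ from the span of any $s^{1+\varepsilon}\,\mathrm{polylog}(np)$ other columns. For Gaussian designs with arbitrary covariance, this gives exact selection from $s^{1+\varepsilon}\,\mathrm{polylog}(np)$ observations. The closest earlier bound for arbitrary designs and random supports is of order $\sigma s^2/\sqrt n$, and it comes from a method with a proven quadratic barrier. Our first step is a sequence of Ridge regressions whose penalties are learned from the data. We pass the quadratic barrier by adding artificial signals to the response and using them to measure the interference among the true ones.

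## I. Introduction

We observe

$$Y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix with nonzero columns $X_1,\dots,X_p$, and $\sigma$ is known. The support $S$ of $\beta^*$ has about $s$ elements. The identifiability of variable $j$ is measured by

$$d_j(m)=\min\{\mathrm{dist}(X_j,\mathrm{span}\,X_U):\ |U|\le m,\ j\notin U\}.\tag{1.2}$$

If $|\beta_j^*|d_j(m)$ is much smaller than $\sigma$, then $m$ other variables can replace variable $j$ without visibly changing the law of $Y$.

Zhang, Jeng and Liu (2008) sought efficient selection without the irrepresentable condition of the Lasso. They showed that the nonnegative Garrote, the adaptive Lasso and hard-thresholding each turn an $\ell_\infty$-consistent initial estimator into a consistent selector. They proposed Ridge regression for the first step, under the assumption that $\beta^*$ nearly lies in the row space of $X$. Ridge-type screening was developed further by Shao and Deng (2012) and Wang and Leng (2016). Multi-stage and nonconvex methods also avoid the irrepresentable condition (Zhang, 2013; Loh and Wainwright, 2017), but they rely on restricted eigenvalue or curvature conditions. The question behind this work is whether an efficient procedure needs anything from the design beyond identifiability.

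For worst-case supports there are serious obstacles. Best subset selection has prediction error $O(\sigma^2s\log p/n)$ for every design, and Zhang, Wainwright and Jordan (2014) proved that polynomial-time estimators with sparse output cannot match this unless $\mathbf{NP}\subset\mathbf{P}/\mathrm{poly}$. Preconditioning does not always rescue the Lasso (Kelner et al., 2021). For correlated Gaussian designs there is conditional evidence that efficient methods need at least about $s^2$ observations (Buhai, Ding and Tiegel, 2024; Kelner et al., 2024).

Random supports are easier. Candès and Plan (2009) treated them for incoherent designs. The closest work to ours is Chandrasekaran, Meka and Stavropoulos (2025), which allows every design. For normalized columns and signal, they obtain in polynomial time a prediction error of order $\sigma s^2/\sqrt n$, up to logarithmic factors. Their preconditioner sets aside about $s^2$ columns, and they prove that this number is necessary for preconditioners of their type. Their theorems concern prediction and do not address selection.

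In this paper we obtain, for every design and every fixed integer $k$, a polynomial-time estimator with

$$\frac1n\|X(\widehat\beta-\beta^*)\|^2\le\frac{\sigma^2m}{n},\qquad m=s^{1+1/k}\,\mathrm{polylog}(np).$$

We also recover $S$ exactly when $|\beta_j^*|d_j(m)\ge C\sigma\sqrt{\log (np)}$ for all $j\in S$. Theorem 3.3 is the precise statement. Even for orthogonal designs, the exponent of $s$ cannot go below one and the order $\sqrt{\log p}$ cannot be improved. The coefficients need not be random: they may all equal one. Their law must, however, be known, or belong to a known list. In this respect our model is narrower than that of Chandrasekaran et al., who allow arbitrary coefficients.

Several ingredients are borrowed.

- Learning Ridge penalties from the data is the idea of sparse Bayesian learning (Tipping, 2001).
- We read the response in small Gaussian portions. This is data fission (Leiner et al., 2021), arranged as a discrete stochastic localization (Eldan, 2013).
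- The added noise limits the effects of adaptivity, as in Dwork et al. (2015).
- Artificial variables have been used to calibrate selection by Wu, Boos and Stefanski (2007) and Barber and Candès (2015). We instead add artificial coefficients on the real columns.

Section II describes the second step. Section III constructs the initial estimator and states the main theorem. Section IV gives two consequences. All proofs are in the Appendix.

## II. Two-step Procedures for Variable Selection

Fix an integer $k\ge1$. The letter $C$ denotes constants that depend only on $k$. We rescale so that $\sigma=1$ and $\|X_j\|=1$, except in the statements of Assumption 2, Theorem 3.3 and Section IV. In this section $\ell\ge1$ and $D\ge 1$ are given numbers, and $\omega=7\sqrt\ell$.

The Ridge regression with penalty $\beta^TH^{-1}\beta$ has residual $\Gamma^{-1}Y$, where $\Gamma=I+XHX^T$. It has $\mathrm{tr}(I-\Gamma^{-1})$ degrees of freedom. In place of $\ell_\infty$-consistency, we ask the first step for a Ridge fit that has few degrees of freedom and nearly reproduces each of a number of small pieces of the signal. The first step may add a known vector $\beta^+$ to $\beta^*$.

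**Assumption 1.** *The first step returns a matrix $\Gamma\succeq I_n$, a finite set $\mathcal Z$ of $k$-sparse vectors in $\mathbb R^p$, a vector $\beta^+$ supported in a set $S^+$, and a response $\widetilde Y$. Given $\beta^*$ and the other outputs, $\widetilde Y\sim N(X(\beta^*+\beta^+),2I)$. Moreover:*

*(a) $\mathrm{tr}(I-\Gamma^{-1})\le D$ and $|S^+|\le D$;*

*(b) $(Xz)^T\Gamma^{-1}Xz\le\omega^2$ for all $z\in\mathcal Z$;*

*(c) $\beta^*+\beta^+$ is a sum of at most $D$ elements of $\mathcal Z$, and each $j\notin S^+$ lies in the support of at most one summand.*

The summands in (c) are not known to the second step.

### A. Screening

Start with an empty list of elements of $\mathcal Z$ and repeat the following moves while either is possible.

- Delete a listed $z$ if $Xz$ is at distance less than $2\omega$ from the span of the other listed vectors $Xz'$.
- Add $z\in\mathcal Z$ if $Xz$ is at distance more than $4\omega$ from the span of the listed vectors $Xz'$.

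Let $\widehat S_0$ be the union of $S^+$ and the supports of the vectors in the final list.

**Lemma 2.1.** *The rule stops after $O(n\log(2+\max_z\|Xz\|))$ moves. Under Assumption 1, $|\widehat S_0|\le3kD$, every $Xz$ with $z\in\mathcal Z$ is within $4\omega$ of $\mathrm{span}\,X_{\widehat S_0}$, and $\widehat S_0$ contains every $j$ with $|\beta_j^*|d_j(4kD)>4\omega$.*

### B. Nonnegative Garrote

We use the constrained Garrote of Breiman (1995) and leave the screened variables free. Chandrasekaran et al. (2025) use a similar partly constrained fit. Minimize

$$\Big\|\widetilde Y-X\Big(a+\sum_{z\in\mathcal Z}c_zz\Big)\Big\|^2\quad\text{subject to}\quad \mathrm{supp}(a)\subset\widehat S_0,\quad c_z\ge0,\quad\sum_zc_z\le D,\tag{2.1}$$

and put $\widehat\beta^{NG}=\widehat a+\sum_z\widehat c_zz-\beta^+$.

**Theorem 2.2.** *(Nonnegative Garrote) Under Assumption 1, $\|X(\widehat\beta^{NG}-\beta^*)\|^2\le CD\ell$ with probability at least $1-(2|\mathcal Z|+1)e^{-\ell}$.*

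### C. Hard-thresholding

For $j\in\widehat S_0$, let $r_j$ be the residual of $X_j$ on the other columns in $\widehat S_0$. Define

$$\widehat S=\{j\in\widehat S_0:\ |r_j^T(\widetilde Y-X\beta^+)|>2\sqrt\ell\,\|r_j\|\}.\tag{2.2}$$

**Theorem 2.3.** *(Hard-thresholding) Under Assumption 1, if $|\beta_j^*|d_j(4kD)>4\omega$ for all $j\in S$, then $\widehat S=S$ with probability at least $1-2pe^{-\ell}$.*

## III. Initial Estimators

We now show that Assumption 1 can be met for every design, with $D$ nearly linear in $s$.

**Assumption 2.** *The law of $\beta^*$ is known. For some $1\le s\le p/3$, either $S$ is a uniformly random set of size $s$, or it contains each $j$ independently with probability $q_j\le1/3$, where $\sum_jq_j\le s$. Given $S$, the coefficients $\beta_j^*$, $j\in S$, are independent with laws $\mu_j$. They satisfy $0<|\beta_j^*|\,\|X_j\|\le\sigma R$, where $R\ge2$.*

Let $\delta\in(0,1/2)$, $L=\log(pR/\delta)$ and $\ell=\lceil C_0L\rceil$, where $C_0$ is a large constant depending only on $k$. Put

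$$T_0=21\ell^2,\qquad T=4\ell T_0,\qquad h=1-2^{-1/T},\qquad\eta=T^{-k-2},$$

$$N=\frac{8s}{\delta^2},\qquad M=\frac{N\ell}\delta,\qquad\Lambda=\Big(\frac{MT^2}\delta\Big)^{1/k},\qquad K=\frac{\Lambda T^2}{\eta^2},\qquad D=KTM.\tag{3.1}$$

Then $1/(2T)\le h\le1/T$ and $D\le Cs^{1+1/k}\delta^{-7}\ell^{6k+29}$.

In Subsections A and B we suppose that each $\mu_j$ is supported on the multiples of $\delta/p$ in $[-2R,2R]$. The proof of Theorem 3.3 removes this restriction by rounding.

### A. Planting

We cannot sample the true variables. We can, however, add variables of our own so that the combined signal can be sampled.

Let $\mathcal A$ be a finite set of *atoms*. Each atom $a$ has a column $j(a)$ and a vector $z_a\in\mathbb R^p$ that vanishes outside coordinate $j(a)$. For $I\subset\mathcal A$ write $z_I=\sum_{a\in I}z_a$ and $x_I=Xz_I$.

In the *ideal experiment*, a hidden set $A$ contains each atom independently with probability $\pi$. Given $A$, the sets $B_1,\dots,B_T$ are independent, and each contains every element of $A$ independently with probability $h$. We observe $B_1,\dots,B_T$ and $Y_0=x_A+\epsilon$.

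**Lemma 3.1.** *One can compute $\mathcal A$ and $\pi\le1/2$ such that $\pi|\mathcal A|\le N$ and such that $|\mathcal A|$, $1/\pi$ and $\max_a\|z_a\|$ are at most $(pR/\delta)^{O(1)}$. One can also generate $\beta^+$, a set $S^+\supset\mathrm{supp}(\beta^+)$ and sets $B_1,\dots,B_T$, independently of the data, with the following property. Under a suitable coupling with the ideal experiment, with probability at least $1-5\delta$:*

- *the sets $B_t$ are those of the ideal experiment, and $\beta^*+\beta^+=z_A$;*
- *each column in $S^+$ carries at least one atom of $A$, and each other column carries at most one.*

The true variables are hidden among the atoms that belong to no $B_t$, which make up about half of $A$. We apply the procedure below to $Y_0=Y+X\beta^+$.

### B. The Ridge Iteration

A *tuple* is a nonempty set of at most $k$ atoms. The procedure maintains a matrix $\Gamma_t$ and a weight $\rho_t(J)$ for each tuple $J$. It also defines a partition $\mathcal P_t(B)$ of every set $B\subset\mathcal A$ into *blocks*. These partitions are computed only for tuples.

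Initially $\Gamma_0=\Omega_0=I$, and $\mathcal P_0(B)$ consists of singletons. The weight $\rho_0$ equals $\pi/(1-\pi)$ on singletons and zero on other tuples. Let

$$\tau_t=\tfrac12(1+1/T_0)^{t-T},\qquad\gamma_t=\tau_t-\tau_{t-1}=\tau_{t-1}/T_0.$$

Round $t=1,\dots,T$ has four steps.

**Step 1 (Ridge).** Call a tuple $I$ *short* in round $t$ if $\gamma_tx_I^T\Gamma_{t-1}^{-1}x_I\le1/\ell$. Set

$$\Gamma_t=\Gamma_{t-1}+K\gamma_t\sum_J\Lambda^{|J|-1}\rho_{t-1}(J)\sum_{I\subset J\text{ short}}x_Ix_I^T,\qquad Q_t=\gamma_t\Gamma_t^{-1},\tag{3.2}$$

and write $\langle I,J\rangle_t=x_I^TQ_tx_J$.

Two disjoint sets are *linked* if one contains a short tuple $I$ and the other a short tuple $I'$ with $|\langle I,I'\rangle_t|>\eta$. Form the graph of links on the blocks of $\mathcal P_{t-1}(B)$, and merge each connected component to obtain $\mathcal P_t(B)$.

**Step 2 (Calibration).** Call a tuple $I$ *intact* in round $t$ if $\mathcal P_{t-1}(I)=\{I\}$. Split each weight as

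$$\rho(J,H)=h^{|H|}(1-h)^{|J\setminus H|}\rho_{t-1}(J),\qquad H\subset J.$$

Treat the intact tuples $I$ one at a time, in a fixed order. Using the current values of $\rho(J,H)$, set

$$\nu_I=e^{-\ell}+\sum_{(J,H):\,H\supset I}\rho(J,H),\qquad W_I=1\{I\subset B_t\}+\mathrm{Poisson}(\nu_I),\tag{3.3}$$

and multiply every $\rho(J,H)$ with $H\supset I$ by $W_I/\nu_I$. At the end put $\rho'(J)=\sum_H\rho(J,H)$.

For a short tuple $J$ and any set $B$, define

$$F_{t,J}(B)=\sum_{c\in\mathcal P_{t-1}(B)}\langle J,c\rangle_t\,1\{c\text{ is a short tuple},\ |\langle J,c\rangle_t|\le\eta\}.$$

Compute

$$\psi_J(I)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}F_{t,J}(I'),\qquad f_t(J)=\sum_{I\text{ intact}}h^{-|I|}\psi_J(I)(W_I-\nu_I).\tag{3.4}$$

**Step 3 (Reading the response).** Using fresh Gaussian noise, set

$$U_t=Q_t\Omega_{t-1}^{-1}Y_{t-1}+N(0,\,Q_t-Q_t\Omega_{t-1}^{-1}Q_t),\qquad Y_t=Y_{t-1}-U_t,\qquad\Omega_t=\Omega_{t-1}-Q_t.$$

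**Step 4 (Reweighting).** If $\mathcal P_t(J)=\{J\}$ and all blocks of $\mathcal P_{t-1}(J)$ are short, set

$$\rho_t(J)=\exp\Big(x_J^TU_t-\tfrac12\langle J,J\rangle_t\Big)\prod_{c\in\mathcal P_{t-1}(J)}\rho'(c)\,e^{-f_t(c)}.\tag{3.5}$$

Otherwise set $\rho_t(J)=0$.

The output is $\Gamma=\Gamma_T$, the set $\mathcal Z=\{z_J:J\text{ short in round }T\}$, and $\widetilde Y=\Omega_T^{-1}Y_T+N(0,2I-\Omega_T^{-1})$.

The idea is that $\rho_t(J)$ tracks the posterior odds that $J$ is a block of $A$. Step 1 shrinks the directions in which these weights are heavy, so the blocks of $A$ stay nearly orthogonal. The few blocks that do collide are merged and then tracked together.

A difficulty remains. A candidate has many small inner products with the other blocks. Their squares sum to about $1/K$, but their sum could be as large as $\sqrt{s/K}$ and distort the odds. Taking $K\ge s$ would prevent this at the cost of $s^2$ degrees of freedom. Step 2 estimates the sum from the sample $B_t$, and Step 4 subtracts it. The Poisson noise in (3.3) lets us account exactly for what the sample reveals about $A$.

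**Theorem 3.2.** *For every $X$, in the ideal experiment, with probability at least $1-\delta$ we have $\mathrm{tr}(I-\Gamma_T^{-1})\le D$, and $A$ is a disjoint union of tuples that are short in round $T$.*

### C. The Main Theorem

**Theorem 3.3.** *For every integer $k\ge1$ there is a constant $C$ with the following property. Let $X$ be any design, let Assumption 2 hold, let $\delta\in(0,1/2)$, and put*

$$L=\log(pR/\delta),\qquad m=C\,s^{1+1/k}\,\delta^{-7}L^{6k+30}.$$

*A randomized procedure using $Cn^{O(1)}(pR/\delta)^{O(k)}$ arithmetic operations returns $\widehat\beta^{NG}$, $\widehat S_0$ and $\widehat S$ such that, with probability at least $1-\delta$:*

*(i) $\|X(\widehat\beta^{NG}-\beta^*)\|^2\le\sigma^2m$;*

*(ii) $|\widehat S_0|\le m$, and $\widehat S_0$ contains every $j$ with*

$$|\beta_j^*|\,d_j(m)\ge C\sigma\sqrt L;\tag{3.6}$$

*(iii) if (3.6) holds for every $j\in S$, then $\widehat S=S$.*

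The probability is over $\beta^*$, the noise and the randomization. The laws $\mu_j$ enter as tables of probabilities on the rounding grid. In case (iii), least squares of $Y$ on $\widehat S$ equals the oracle estimator.

For standardized columns, bounded coefficients and fixed $\sigma$, we have $R=O(\sqrt n)$, so the running time is polynomial. Parts (i) and (ii) hold even if $X$ has duplicated columns. Since $m$ depends on $p$ only through $L$, the dimension may grow like $\exp(n^c)$ for a small $c>0$.

## IV. Correlated Designs and Unknown Laws

### A. Gaussian Designs with Arbitrary Covariance

**Corollary 4.1.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\beta^*$ and $\epsilon$, where $\Sigma$ is an unknown positive definite matrix with $\Sigma_{jj}\le1$. Let $\beta^*$ be generated as in Assumption 2 with $\|\beta^*\|_\infty\le b$, and take $R=2+2b\sqrt n/\sigma$. If $n\ge CmL$, then with probability at least $1-2\delta$, we have $\widehat S=S$ whenever*

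$$|\beta_j^*|\ge C\sigma\sqrt{(\Sigma^{-1})_{jj}\,L/n}\quad\text{for all }j\in S.$$

The required sample size does not involve the condition number of $\Sigma$. The signal threshold is $C\sqrt L$ times the standard error that least squares has when $n\gg p$.

### B. Unknown Laws

**Corollary 4.2.** *Suppose that the law of $\beta^*$ is one of $G$ known laws, each satisfying Assumption 2 with parameters at most $s$ and $R$. Then Theorem 3.3(iii) remains true with $L=\log(pRG/\delta)$ and with $d_j(2m)$ in (3.6). The running time is polynomial in $G$ as well.*

For example, if the coefficients are $\pm b$ with random signs, then neither $s$ nor $b$ has to be known. Only polynomially many laws remain after rounding.

## V. Concluding Remarks

When the support is random, efficient variable selection needs nothing from the design beyond identifiability, measured at a model size that is nearly linear in $s$.

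The result is a statement about polynomial-time possibility. The constants and powers of logarithms are far too large for practical use, and we report no experiments. Three questions remain open here:

- Can $s^{1+1/k}$ be replaced by $s$ in polynomial time?
- Can the running time be made polynomial in $\log R$?
- Does the nearly linear bound hold when nothing is known about the nonzero coefficients? Our calibration uses their law in an essential way.

## VI. APPENDIX

*Proof of Lemma 2.1.* Let $u_1,\dots,u_r$ be the listed vectors $Xz$. They stay linearly independent. Each move at least doubles $\det(u_i^Tu_{i'})/(8\omega^2)^r$. This quantity starts at one and never exceeds $(1+\max_z\|Xz\|^2)^n$, which bounds the number of moves.

At termination, every $Xz$ is within $4\omega$ of the span of the $u_i$. The projection on this span is $\Pi=\sum_iu_iv_i^T$, where the dual vectors satisfy $\|v_i\|\le1/(2\omega)$. Since $\Gamma\succeq I$, we have $\|\Gamma^{-1}u_i\|\le\omega$. Hence

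$$r=\mathrm{tr}\big((I-\Gamma^{-1})\Pi\big)+\sum_iv_i^T\Gamma^{-1}u_i\le D+r/2.$$

So $r\le2D$ and $|\widehat S_0|\le3kD$.

Let $j\in S\setminus\widehat S_0$. Since $j\notin S^+$, one summand $z$ in (c) has $z_j=\beta_j^*$. Therefore

$$|\beta_j^*|\,d_j(3kD+k)\le\mathrm{dist}(Xz,\mathrm{span}\,X_{\widehat S_0})\le4\omega.\qquad\square$$

*Proof of Theorem 2.2.* Let $\xi\sim N(0,2I)$ be the noise in $\widetilde Y$. Let $\Pi$ project on $\mathrm{span}\,X_{\widehat S_0}$, and put $e=X(\widehat\beta^{NG}-\beta^*)$.

Since $a$ is free in (2.1), $\Pi e=\Pi\xi$. By the usual chi-square bound, $\|\Pi\xi\|^2\le4|\widehat S_0|+6\ell$ except with probability $e^{-\ell}$.

The true decomposition in (c) is feasible, so

$$\|(I-\Pi)e\|^2\le2\xi^T(I-\Pi)e\le4D\max_z|\xi^T(I-\Pi)Xz|.$$

By Lemma 2.1, the maximum is at most $8\omega\sqrt\ell$ except with probability $2|\mathcal Z|e^{-\ell}$. □

*Proof of Theorem 2.3.* Lemma 2.1 gives $S\subset\widehat S_0$. Hence $r_j^T(\widetilde Y-X\beta^+)=\beta_j^*\|r_j\|^2+r_j^T\xi$. Except with probability $2pe^{-\ell}$, we have $|r_j^T\xi|\le2\sqrt\ell\|r_j\|$ for all $j\in\widehat S_0$. On this event no irrelevant variable is kept. Every $j\in S$ is kept, because $|\beta_j^*|\|r_j\|\ge|\beta_j^*|d_j(4kD)>4\sqrt\ell$. □

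*Proof of Lemma 3.1.* The coefficient $\beta_j^*$ is a sum of $n_j=1\{j\in S\}$ draws from $\mu_j$. In the fixed-size model put $q_j=s/p$. Let $o_j=q_j/(1-q_j)\le1/2$ and $\lambda=s/(p\delta^2)$. We add to coordinate $j$ the sum of $n_j'$ further independent draws, where

$$n_j'=\mathrm{Poisson}(\lambda)+\sum_{i\text{ even}}i\cdot\mathrm{Poisson}(o_j^i/i).$$

Consider first the independent model. The generating function of $n_j$ is

$$\frac{1+o_jy}{1+o_j}=\exp\sum_{i\ge1}(-1)^{i-1}\frac{o_j^i}{i}(y^i-1).$$

Thus $n_j+n_j'$ has the law of $\mathrm{Poisson}(\lambda)+\sum_{i\text{ odd}}i\cdot\mathrm{Poisson}(o_j^i/i)$.

In the fixed-size model, the joint law of these totals changes by at most $\delta$ in total variation. To see this, couple the supports of the two models so that they are nested. Condition on the smaller support and on the difference $r$ between the sizes. The larger support adds $r$ uniformly chosen distinct columns among $p'\ge2p/3$ columns that carry independent $\mathrm{Poisson}(\lambda)$ counts. The likelihood ratio for this addition has second moment

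$$\mathbb E(1+1/\lambda)^{O}\le\exp\big(r^2/(\lambda p')\big),$$

where $O$ is the overlap of two independent uniform $r$-subsets. The inequality follows by comparison with sampling with replacement. Pinsker's inequality bounds the total variation by $r/\sqrt{\lambda p}$, and $\mathbb Er\le\sqrt s$.

Outside an event of probability $\delta$, we may therefore group the draws in each column into *bundles*, independently of their values, so that the numbers of bundles of each size are independent Poisson variables. The expected total number of bundles is at most $p\lambda+3s\le N/2$. Except with probability $\delta$, no bundle has more than $\lceil\log_2(s/\delta)\rceil+2$ draws.

Classify the remaining bundles by their column and the sum of their draws. There are $n_0\le(pR/\delta)^{O(1)}$ types, and their counts are independent Poisson variables with computable means. Put $\pi_0=\delta/(n_0+N)$, and represent a type of mean $w$ by $\lfloor w/\pi_0\rfloor$ identical atoms. The total variation between $\mathrm{Poisson}(w)$ and $\mathrm{Binomial}(\lfloor w/\pi_0\rfloor,\pi_0)$ is at most $\pi_0(1+w)$. At a further cost $\delta$, the bundles thus form a set $A_0$ that contains each atom independently with probability $\pi_0$.

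Finally, we draw an independent set $A_1$ with the same law and add $z_{A_1}$. Each atom of $A_1$ receives $T$ independent $\mathrm{Bernoulli}(h)$ marks, conditioned not to be all zero. Let $B_t$ consist of the atoms whose $t$-th mark is one, and let $A=A_0\cup A_1$. Since $(1-h)^T=1/2$, the state of each atom is within $2\pi_0^2$ in total variation of its state in the ideal experiment with $\pi=2\pi_0$. Here membership in both $A_0$ and $A_1$ counts as a discrepancy. The sum over atoms is at most $2\delta$.

Let $\beta^+$ be the sum of everything added, and let $S^+$ be the set of columns to which a draw or an atom was added. A column in $S^+$ contains a bundle or an atom of $A_1$. Any other column contains at most one draw. □

*Proof of Theorem 3.2.* In this proof the constants $C$ do not depend on $C_0$. Let $n_*$ be the number of tuples. Choose $C_0$ so large that $\ell$ exceeds every constant needed below, and that

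$$e^\ell\ge\max\{M,\ \pi^{-k},\ \max_J\|x_J\|,\ n_*T^4/\delta\}.$$

The *transcript* consists of the counts $W_I$ and the vectors $U_t$. Let $\mathcal F_t$ be the transcript through round $t$. All matrices, weights and partitions, and all $\nu_I$ and $f_t(J)$, are functions of the transcript. In particular $Q_t$, $\mathcal P_t(\cdot)$ and $F_{t,J}(\cdot)$ are determined by $\mathcal F_{t-1}$. Put

$$\Phi_t=\sum_J\Lambda^{|J|-1}\rho_t(J),\qquad\text{so that}\quad\Phi_0\le2N.$$

**(1) The Gaussian readings.** Since $\sum_tQ_t\preceq I/2$, we have $\Omega_t\succeq I/2$, and Step 3 is well defined.

Condition on $A$ and all the sets $B_t$. Suppose that $Y_{t-1}\sim N(\Omega_{t-1}x_A,\Omega_{t-1})$ given the past transcript. Then $U_t$ has covariance $Q_t$, and its covariance with $Y_{t-1}$ is also $Q_t$. Hence $U_t\sim N(Q_tx_A,Q_t)$ and $Y_t\sim N(\Omega_tx_A,\Omega_t)$ are conditionally independent. By induction this holds in every round. In particular, $\widetilde Y\sim N(x_A,2I)$ given the whole transcript.

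**(2) The partitions.** Linked sets remain linked when they are enlarged to disjoint supersets. By induction, if $B'\subset B$, then each block of $\mathcal P_t(B')$ lies in a block of $\mathcal P_t(B)$. The merging process for $B'$ therefore runs separately inside each block of $\mathcal P_t(B)$:

$$\mathcal P_u(B')=\bigcup_{c\in\mathcal P_t(B)}\mathcal P_u(B'\cap c),\qquad u\le t.\tag{6.1}$$

We use three consequences.

- Removing a block from a set leaves the other blocks and their histories unchanged.
- A tuple $I\subset A$ that is intact in round $t$ lies in one block of $\mathcal P_{t-1}(A)$.
- If $I$ is not intact, then $\psi_J(I)=0$. Indeed, (6.1) writes $F_{t,J}(I')$, for $I'\subset I$, as a sum of terms that each ignore some element of $I$.

By the last property, Möbius inversion gives, for every tuple $c$,

$$F_{t,J}(c)=\sum_{I\subset c\text{ intact}}\psi_J(I).\tag{6.2}$$

**(3) The effect of the Ridge step.** For $J$ short in round $t$ and any tuple $J'$, define

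$$G_J(J')=\min\Big\{1,\ \eta^{-2}\sum_{I\subset J'\text{ short}}\langle J,I\rangle_t^2\Big\}.$$

This is increasing in $J'$. Let $\Sigma_t$ be the double sum in (3.2). Then $K\gamma_t\Sigma_t\preceq\Gamma_t$, so $Q_t\Sigma_tQ_t\preceq Q_t/K$. Short tuples satisfy $\langle J,J\rangle_t\le1/\ell$, and therefore

$$\sum_{J'}\Lambda^{|J'|}\rho_{t-1}(J')G_J(J')\le\frac{\Lambda}{K\eta^2}=T^{-2}.\tag{6.3}$$

If $J'$ is linked to a tuple $J_1$, then $G_J(J')=1$ for some short $J\subset J_1$. So the sum of $\Lambda^{|J'|}\rho_{t-1}(J')$ over the tuples linked to $J_1$ is at most $2^kT^{-2}$.

A family of disjoint tuples that is connected by links can be ordered so that each member after the first is linked to an earlier one. Summing over such families with $2\le r\le k+1$ members, we get

$$\sum_{\{J_1,\dots,J_r\}}\Lambda^{|J_1|+\dots+|J_r|-1}\prod_i\rho_{t-1}(J_i)\le C\Phi_{t-1}/T^2.\tag{6.4}$$

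**(4) The weights are posterior odds.** For an integer $r\ge0$, let $\mathcal G_t^r$ be the following property of a set $A$ and a transcript. For each $u\le t$:

- the blocks of $\mathcal P_{u-1}(A)$ are short tuples in round $u$, and the blocks of $\mathcal P_u(A)$ are tuples;
- $|f_u(J)-F_{u,J}(A)|\le1/T+rk\eta$ for every $J$ that is short in round $u$.

The property $\mathcal G_0^r$ always holds. Suppose that $A$ satisfies $\mathcal G_t^r$ with $r\le3\ell$, and let $c\in\mathcal P_t(A)$. Since $|F_{u,J}(c)|\le k\eta$, the set $A\setminus c$ satisfies $\mathcal G_t^{r+1}$ with the same transcript. We claim that the posterior probabilities of these two sets obey

$$P(A\mid\mathcal F_t)=e^\zeta\rho_t(c)\,P(A\setminus c\mid\mathcal F_t),\qquad|\zeta|\le2k.\tag{6.5}$$

To prove this we compare the two likelihoods. Shifting a $\mathrm{Poisson}(\nu)$ variable by one multiplies its probability at $W$ by $W/\nu$. Average over $B_u$ and use (2). Given $A$, the likelihood of the counts in round $u$ is then a factor free of $A$ times $\prod_{c'\in\mathcal P_{u-1}(A)}w_u(c')$, where

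$$w_u(c')=\sum_{H\subset c'}h^{|H|}(1-h)^{|c'\setminus H|}\prod_{I\subset H\text{ intact}}\frac{W_I}{\nu_I}.$$

This is exactly the factor by which Step 2 multiplies $\rho_{u-1}(c')$. By (1), the ratio of the two posterior probabilities is

$$\Big(\frac\pi{1-\pi}\Big)^{|c|}\prod_{u\le t}\Big[\exp\Big(x_c^TU_u-\tfrac12\langle c,c\rangle_u-\langle c,A\setminus c\rangle_u\Big)\prod_{c'\in\mathcal P_{u-1}(c)}w_u(c')\Big].\tag{6.6}$$

Now expand the recursion (3.5). The logarithm of the ratio of (6.6) to $\rho_t(c)$ is the sum over $u\le t$ of

$$-\sum_{\{d,d'\}\subset\mathcal P_u(c),\ d\ne d'}\langle d,d'\rangle_u+\sum_{c'\in\mathcal P_{u-1}(c)}\big(f_u(c')-\langle c',A\setminus c\rangle_u\big).$$

Blocks of $\mathcal P_{u-1}(A)$ that lie in different blocks of $\mathcal P_u(A)$ are short and not linked. So the first sum is at most $k^2\eta$ in absolute value. For the same reason, $\langle c',A\setminus c\rangle_u=F_{u,c'}(A)-F_{u,c'}(c)$. Round $u$ thus contributes at most $k/T+(r+2)k^2\eta\le2k/T$ in absolute value. This proves (6.5).

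Apply (6.5) repeatedly and sum over $A$. For disjoint tuples $J_1,\dots,J_r$ with $r\le\ell$, we obtain

$$P\big(\mathcal G_t^0,\ J_1,\dots,J_r\in\mathcal P_t(A)\mid\mathcal F_t\big)\le\prod_ie^{2k}\rho_t(J_i).\tag{6.7}$$

Next let $\mathcal F$ be the transcript just before a count $W_I$ is drawn in round $t+1$. The same factorization, applied to the counts drawn so far, gives

$$P(A,\ B_{t+1}\cap c=H\mid\mathcal F)=e^\zeta\rho(c,H)\,P(A\setminus c\mid\mathcal F),$$

with the current value of $\rho(c,H)$. If $I\subset B_{t+1}$, then $I$ lies in one block $c$. Summing over $A$, $c$ and $H\supset I$ yields

$$P(\mathcal G_t^r,\ I\subset B_{t+1}\mid\mathcal F)\le e^{2k}\nu_I\,P(\mathcal G_t^{r+1}\mid\mathcal F),\qquad r\le3\ell.\tag{6.8}$$

**(5) One round rarely fails.** We consider four kinds of failure in round $t$. We show that each, intersected with $\mathcal G_{t-1}^0\cap\{\Phi_{t-1}\le M\}$, has probability at most $C\delta/T^4$.

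*(F1) A block of $\mathcal P_{t-1}(A)$ is not short.* For a tuple $c$ let $V(c)=\sum_{u<t}\langle c,c\rangle_u$. The Gaussian exponential martingale shows that, except with probability $n_*e^{-\ell}$,

$$\sum_{u<t}x_c^T(U_u-Q_ux_A)\ge-V(c)/4-2\ell\quad\text{for every tuple }c.$$

The exponent in (6.6) equals $x_c^T(U_u-Q_ux_A)+\frac12\langle c,c\rangle_u$. Also $w_u(c')\ge(1-h)^{|c'|}$. For a block $c$, the ratio (6.6) at time $t-1$ is therefore at least $(\pi/2)^k\exp(V(c)/4-2\ell)$. By (6.5) it is at most $e^{2k}M$. Hence $V(c)\le20\ell$.

The matrices $\Gamma_u$ increase, and $\tau_0\le e^{-2\ell}$. Thus

$$\gamma_tx_c^T\Gamma_{t-1}^{-1}x_c=\frac{\tau_{t-1}}{T_0}x_c^T\Gamma_{t-1}^{-1}x_c\le\frac{\tau_0\|x_c\|^2+V(c)}{T_0}\le\frac1\ell,$$

and $c$ is short.

*(F2) A block of $\mathcal P_t(A)$ has more than $k$ atoms.* Such a block contains a connected family of between $2$ and $k+1$ blocks of $\mathcal P_{t-1}(A)$ with more than $k$ atoms in total. By (6.7) and (6.4), the probability is at most $C\Lambda^{-k}M/T^2=C\delta/T^4$.

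*(F3) For some short $J$, $\sum_{c\in\mathcal P_{t-1}(A)}G_J(c)>\ell$.* If numbers in $[0,1]$ have sum $y\ge\ell$, then their $\ell$-th elementary symmetric polynomial is at least $y(y-1)\cdots(y-\ell+1)/\ell!\ge1$. By (6.7) and (6.3), this polynomial has expectation at most $(e^{2k}T^{-2})^\ell\le e^{-\ell}$ on $\mathcal G_{t-1}^0$. A union bound over $J$ gives $n_*e^{-\ell}$.

*(F4) For some short $J$, $|f_t(J)-F_{t,J}(A)|>1/T$.* Condition on $\mathcal F_{t-1}$, fix $J$, and write $G=G_J$. We first show that

$$P\Big(\mathcal G_{t-1}^0,\ \sum_I\nu_IG(I)>C\ell\Big)\le3e^{-\ell}.\tag{6.9}$$

This needs an argument because the weights change during Step 2.

Let $\alpha=3+4e^{2k}$ and $\theta=\alpha^{-2^k}$. At any moment of Step 2, let $n(H)$ be the number of intact tuples $I\subset H$ not yet treated. For a treated $I$, let $a_I$ be the value of $\sum_{H\supset I}\rho(J',H)G(J')$ just before it was treated. Define

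$$\Psi=\sum_{I\text{ treated}}a_I+\sum_{(J',H)}\alpha^{n(H)}\rho(J',H)G(J'),\qquad\varphi=\sum_{r=0}^{3\ell}2^{-r}1\{\mathcal G_{t-1}^r\}.$$

Initially $\theta\Psi\le1$, by (6.3). At the end $\sum_I\nu_IG(I)\le1+\Psi$, because $G$ is increasing and $n_*e^{-\ell}\le1$.

Consider the treatment of $I$, with past transcript $\mathcal F$. Let $v$ be the part of the second sum in $\Psi$ with $H\supset I$, and put $g=v/(\alpha\nu_I)\le1/\theta$. The increment of $\Psi$ satisfies

$$\Delta\Psi\le v/\alpha-v+gW_I.$$

By (6.8),

$$\mathbb E[\varphi1\{I\subset B_t\}\mid\mathcal F]\le e^{2k}\nu_I\big(2\mathbb E[\varphi\mid\mathcal F]+2^{-3\ell}\big).$$

The Poisson part of $W_I$ is independent of $(A,B_t)$ given $\mathcal F$, and $e^{\theta g}-1\le2\theta g$. With $y=4e^{2k}\theta v/\alpha$, it follows that

$$\mathbb E[e^{\theta\Delta\Psi}\varphi\mid\mathcal F]\le e^{-y}\Big((1+y)\mathbb E[\varphi\mid\mathcal F]+\tfrac y2\,2^{-3\ell}\Big)\le\mathbb E[\varphi\mid\mathcal F]+2^{-3\ell}.$$

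Stop $\Psi$ when $\theta\Psi$ first exceeds $\ell+1$. The stopped value satisfies

$$\mathbb E[e^{\theta\Psi}\varphi]\le2e+n_*e^{\ell+1}2^{-3\ell}\le3e.$$

Since $\varphi\ge1$ on $\mathcal G_{t-1}^0$, Markov's inequality proves (6.9).

Now put $b=k2^kh^{-k}\eta\le CT^{-2}$. For $I'\subset I$, each term of $F_{t,J}(I')$ is at most $\eta\sqrt{G(I)}$ in absolute value. So $y_I=h^{-|I|}\psi_J(I)/b$ satisfies $y_I^2\le G(I)\le1$. Writing $P_I$ for the Poisson part of $W_I$, we have

$$f_t(J)=b\sum_Iy_I1\{I\subset B_t\}+b\sum_Iy_I(P_I-\nu_I).$$

Given $A$, the first term is a sum of independent contributions from the blocks $c\in\mathcal P_{t-1}(A)$. The contribution of $c$ has mean $F_{t,J}(c)$ by (6.2), and absolute value at most $2^kb\sqrt{G(c)}$. Outside (F3), Hoeffding's inequality puts the first term within $Cb\ell$ of $F_{t,J}(A)$, except with probability $2e^{-\ell}$.

For the second term, $e^y-1-y\le y^2$ on $[-1,1]$. Hence $\exp\sum_I\big(\pm y_I(P_I-\nu_I)-y_I^2\nu_I\big)$ is a supermartingale along Step 2. Together with (6.9), this bounds the second term by $Cb\ell$ in absolute value, except with probability $5e^{-\ell}$.

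Since $Cb\ell\le1/T$, a union bound over $J$ finishes (F4).

Let $\mathcal E$ be the event that, in some round $t$, both $\mathcal G_{t-1}^0$ and $\Phi_{t-1}\le M$ hold and one of (F1)–(F4) occurs. Then $P(\mathcal E)\le\delta/T^2$. Let $\kappa$ be the first $t$ with $\Phi_t>M$, with $\kappa=\infty$ if there is none. Let $\mathcal K_t$ be the event that $\mathcal G_t^0$ holds and (F3) does not occur in round $t$. Outside $\mathcal E$, induction shows that $\mathcal K_t$ holds for all $t\le\min(\kappa,T)$.

**(6) The total weight stays bounded.** We claim that

$$\mathbb E[\Phi_t1\{\mathcal K_t\}\mid\mathcal F_{t-1}]\le(1+C/T)\Phi_{t-1}.\tag{6.10}$$

The event $\mathcal K_t$ does not involve $U_t$. Averaging (3.5) over $U_t$, given $A$ and everything drawn before, gives

$$\prod_{J_i\in\mathcal P_{t-1}(J)}\rho'(J_i)\exp\big(\langle J_i,A\rangle_t-f_t(J_i)\big).$$

On $\mathcal K_t$, the difference $\langle J_i,A\rangle_t-F_{t,J_i}(A)$ comes only from blocks $c$ with $G_{J_i}(c)=1$. There are at most $\ell$ of these, and each contributes at most $1/\ell$. So each exponential above is at most $e^2$. It is at most $e^{1/T}$ if there is no such block. By (6.7) and (6.3), the conditional probability that $\mathcal G_{t-1}^0$ holds and such a block exists is at most $CT^{-2}$.

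Next fix subsets $H_i\subset J_i$. During Step 2, the product $\prod_i\rho(J_i,H_i)$ is multiplied by at most $2^k$ factors $W_I/\nu_I$, with distinct $I$. By (6.8), each factor satisfies

$$\mathbb E\big[(W_I/\nu_I)1\{\mathcal G_{t-1}^r\}\mid\mathcal F\big]\le(1+e^{2k})P(\mathcal G_{t-1}^{r+1}\mid\mathcal F).$$

Apply this from the last factor back to the first. It shows that the expectation of the final product on $\mathcal G_{t-1}^0$ is at most $C$ times its initial value.

Suppose that $J$ is intact. The part $\rho(J,\emptyset)\le\rho_{t-1}(J)$ is never changed, and the other parts initially sum to at most $kh\rho_{t-1}(J)$. Hence

$$\mathbb E[\rho_t(J)1\{\mathcal K_t\}\mid\mathcal F_{t-1}]\le\big(e^{1/T}+CT^{-2}+Ch\big)\rho_{t-1}(J)\le(1+C/T)\rho_{t-1}(J).$$

If instead $J$ is formed by a merger in round $t$, this expectation is at most $C\prod_i\rho_{t-1}(J_i)$. By (6.4), all mergers together contribute at most $C\Phi_{t-1}/T^2$. This proves (6.10).

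Put $\Phi_t^*=\min(\Phi_{\min(t,\kappa)},M)$. By (5) and (6.10),

$$\mathbb E\Phi_t^*\le(1+C/T)\mathbb E\Phi_{t-1}^*+MP(\mathcal E).$$

Iterating, we find

$$P(\kappa\le T)\le\frac{\mathbb E\Phi_T^*}M\le e^C\Big(\frac{2N}M+\frac\delta T\Big)\le\frac\delta2.$$

**(7) Conclusion.** With probability at least $1-\delta$, the event $\mathcal E$ does not occur and $\kappa>T$. Then $\mathcal G_T^0$ holds, so the blocks of $\mathcal P_{T-1}(A)$ are short in round $T$. Moreover,

$$\mathrm{tr}(I-\Gamma_T^{-1})=K\sum_t\gamma_t\mathrm{tr}(\Gamma_T^{-1}\Sigma_t)\le K\sum_t\mathrm{tr}(Q_t\Sigma_t)\le KTM\,\frac{2^k}\ell\le D.\qquad\square$$

*Proof of Theorem 3.3.* After rescaling, round each nonzero coefficient away from zero to a multiple of $\delta/p$. This preserves the support and condition (3.6). It moves $X\beta^*$ by at most $\delta$, so it changes the law of $Y$ by at most $\delta$ in total variation. It therefore suffices to treat the rounded model.

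Apply Lemma 3.1 and Theorem 3.2. By Markov's inequality, $|A|\le N/\delta\le D$ except with probability $\delta$, and then also $|S^+|\le D$. This gives (a) and (c) of Assumption 1. Since $\gamma_T=1/(2T_0+2)$, a tuple that is short in round $T$ satisfies

$$x_J^T\Gamma_T^{-1}x_J\le(2T_0+2)/\ell\le\omega^2,$$

which is (b). Part (1) of the previous proof is valid for any mean vector, so $\widetilde Y$ has the required conditional law.

Lemma 2.1 and Theorems 2.2 and 2.3 now give (i)–(iii), because $CD\ell\le m$. The total failure probability is at most $9\delta$, and we replace $\delta$ by $\delta/9$.

There are $(pR/\delta)^{O(k)}$ tuples. Each round uses only matrix operations in dimension $n$ and sums over pairs of tuples and their subsets. Problem (2.1) is a convex quadratic program, and solving it to additive accuracy one changes only the constant in (i). This gives the running time. □

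*Proof of Corollary 4.1.* For $j\notin U$, the squared distance from $X_j$ to $\mathrm{span}\,X_U$ is a $\chi^2_{n-|U|}$ variable times the conditional variance of covariate $j$ given the covariates in $U$. This variance is at least $1/(\Sigma^{-1})_{jj}$.

For $|U|\le m\le n/2$, the chi-square variable is below $n/4$ with probability at most $e^{-cn}$. There are at most $(p+1)^{m+1}$ pairs $(j,U)$. So, with probability at least $1-\delta$, every $j$ satisfies $d_j(m)^2\ge n/(4(\Sigma^{-1})_{jj})$ and $\|X_j\|\le2\sqrt n$. Apply Theorem 3.3 conditionally on $X$. □

*Proof of Corollary 4.2.* With fresh $\xi\sim N(0,\sigma^2I)$, the responses $Y+\xi$ and $Y-\xi$ are independent given $\beta^*$. Use the first to compute one screened set for each candidate law, and discard the sets with more than $m$ elements.

For each pair $(i,i')$ of remaining candidates, apply (2.2) to the union of their screened sets, using $(Y-\xi)/\sigma$ in place of $\widetilde Y-X\beta^+$. Call the result $\widehat S_{ii'}$. Return $\widehat S_{ii}$ for any $i$ such that $\widehat S_{ii'}$ does not depend on $i'$.

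Let $i_*$ be the true candidate. By Theorem 3.3(ii), applied with $\delta/2$, its screened set is retained and contains $S$. The proof of Theorem 2.3 and a union bound then give $\widehat S_{ii_*}=\widehat S_{i_*i}=S$ for all $i$, except with further probability $\delta/2$. Thus $i_*$ qualifies, and every qualifying $i$ returns $S$. □
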